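# Computing the Characteristic Polynomial of Arbitrary Toeplitz-like and Hankel-like Matrices in Zero or Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte Carlo algorithm is given for the characteristic polynomial of an $n\times n$ Toeplitz, Hankel or Toeplitz+Hankel-like matrix of constant displacement rank. Over a field of characteristic zero or greater than $n$ it needs no genericity assumption. For every $\varepsilon>0$ it uses $O(n^{2\omega/(\omega+1)+\varepsilon})$ field operations, where $\omega$ is an exponent for matrix multiplication. This is $O(n^{1.385})$ with the current bound on $\omega$. Karpman, Pernet, Signargout and Villard obtained $\tilde O(n^{2-1/\omega})$ for generic matrices, and the bound for arbitrary ones was quadratic. In the remaining characteristics our bound holds for matrices with at most $n^{1/(\omega+1)}$ nontrivial invariant factors, hence for generic ones. The minimal polynomial is obtained at the same cost for every matrix of these classes over every field.

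**Keywords.** Characteristic polynomial, minimal polynomial, displacement rank, approximant basis.

## 1 Introduction

We study the cost of computing $\chi(y)=\det(yI-T)$ when $T\in\mathbb K^{n\times n}$ is Toeplitz-like, Hankel-like or Toeplitz+Hankel-like (see Section 2). The displacement rank $\alpha$ is a constant, $T$ may be singular, and $2\le\omega\le 3$ is a feasible exponent for matrix multiplication over the field $\mathbb K$.

One value of $\chi$ costs $\tilde O(n)$ operations [2, 18], so interpolation gives $\chi$ in $\tilde O(n^2)$. Building on Villard's resultant algorithm [22], Karpman, Pernet, Signargout and Villard [9] lowered this to $\tilde O(n^{2-1/\omega})$ for generic $T$. Without genericity they obtain the minimal polynomial, in $\tilde O(n^{\omega-(\omega-1)/(5-\omega)})$ operations. Their genericity condition excludes natural inputs. It asks that the Krylov space of the first $m$ unit vectors grow by $m$ dimensions per step, whereas for a banded matrix the growth is at most the bandwidth.

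The later improvements in the literature rely on an underlying commutative algebra. The exponent is $1.458$ for generic Sylvester matrices [19]. For multiplication by a generic element of $\mathbb K[x]/(f)$ it is $1.43$ in [15] and $(\omega+3)/4$ in [16]. These results do not cover Toeplitz or Hankel matrices.

We lower the exponent of [9] and remove the genericity assumption. For every $\varepsilon>0$, Monte Carlo algorithms using
$$O\big(n^{2\omega/(\omega+1)+\varepsilon}\big)$$
operations in $\mathbb K$ compute:

- $\chi$ for **every** $T$, if $\mathbb K$ has characteristic zero or greater than $n$ (Theorem 5.3);
- $\chi$ over any field, if $T$ has at most $n^{1/(\omega+1)}$ nontrivial invariant factors, as generic matrices do (Theorem 5.3 and Section 6.2);
- the minimal polynomial of every $T$ over any field (Corollary 5.4).

The exponents compare as follows, up to $\varepsilon$. Every $\omega>9/4$ is now known to be feasible [17, 1].

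| | $\omega=3$ | $\omega=2.372$ | $\omega\to9/4$ |
|---|---|---|---|
| Minimal polynomial [9] | 2 | 1.850 | 1.796 |
| Generic characteristic polynomial [9] | 1.667 | 1.579 | 1.556 |
| This paper | 1.5 | 1.407 | 1.385 |

We do not track the dependence on $\alpha$, and we leave open the characteristic polynomial of matrices with many invariant factors in small characteristic.

Our method views $yI-T$ as a Padé approximation problem in an auxiliary variable $x$, with $y$ as a parameter. Its normalized solution has degree $n$ in $x$, and its coefficients have degree up to $\Theta(n)$ in $y$. If the degree in $x$ may exceed $n$ by $a$, there is a nonsingular polynomial solution of degree $O(n/a)$ in $y$. We call it a *frame*. Frames exist by a dimension count, so no genericity is involved. Section 4 shows that a frame reduces the problem at each value of $y$ to one of size $O(a)$.

Section 5 uses two frames. The first has $a\approx n/m$ and is computed directly. Evaluating it at $O(n/m)$ points gives a second frame with $a\approx m$, which is cheap enough to evaluate at $O(n)$ points. The use of two sets of relations, one small in each variable, is modelled on the generic modular composition algorithm of Neiger, Salvy, Schost and Villard [16].

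Non-generic inputs raise three difficulties. Interpolation may return spurious solutions (Section 5.1). The determinants of the two frames may share factors of high multiplicity (Section 5.2). Finally, $T$ may have many invariant factors (Sections 5.3 and 6.1).

*Notation.* Indices start at zero and $e_i$ is a unit vector. We write $Z$ for the down-shift and $J$ for the reversal matrix. Bidegrees are upper bounds on $(\deg_x,\deg_y)$, and $\mathrm{lc}$ denotes a leading coefficient. Fractions in $x$ are expanded in powers of $1/x$. Then $[\cdot]_+$ is the polynomial part, $\operatorname{res}$ is the coefficient of $x^{-1}$, and "to order $\tau$" means up to $O(x^{-\tau-1})$. We assume $n$ large, and we use the softly linear algorithms of [4] for products, gcds, Padé approximation, and polynomial and rational interpolation.

*Randomness.* Random elements are drawn uniformly and independently from a set $\Omega\subseteq\mathbb K$ with $|\Omega|\ge n^c$. A smaller field is replaced by an extension of degree $O(\log n)$.

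Each random choice only has to avoid the zeros of a nonzero polynomial of degree $n^{O(1)}$, determined by the input and the earlier choices. An evaluation point must avoid the earlier points and the roots of $\chi$, of leading coefficients, of denominators, and of the resultants that make gcds over $\mathbb K(y)$ commute with specialization. For a suitable constant $c$, the Schwartz–Zippel lemma and a union bound give a total error probability at most $1/n$. Statements about randomized steps are meant outside this event.

## 2 Material for Structured Matrices

A Toeplitz-like matrix is given by $G,H\in\mathbb K^{n\times\alpha}$ with $T-ZTZ^{\mathsf T}=GH^{\mathsf T}$. A Toeplitz+Hankel-like matrix is given by its first column and by $G,H$ with
$$Z_+T-TZ_+=GH^{\mathsf T},\qquad Z_+=Z+Z^{\mathsf T}.$$
As in [9], Hankel-like matrices are taken in the second format. Indeed, if $ZT-TZ^{\mathsf T}$ has rank $\alpha$, multiplying it by $Z^{\mathsf T}$ on the left and $Z$ on the right shows that $TZ-Z^{\mathsf T}T$ has rank at most $\alpha+2$.

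**Proposition 2.1** ([11, Thm. 1.1]; [18, Ch. 5], [2]). *Consider a matrix made of $O(1)$ rectangular Toeplitz blocks of dimensions $O(k)$. In $\tilde O(k)$ operations one can solve any consistent linear system with this matrix. If it is square and nonsingular, its determinant has the same cost, with Las Vegas randomization.*

### 2.1 Reduction to a Block Toeplitz Pencil

**Proposition 2.2.** *In $\tilde O(n)$ operations one can compute at most $\alpha+2$ pairs of Toeplitz matrices $L_i,U_i$ such that $\sum_iL_iU_i$ is similar to $T$.*

*Proof.* For Toeplitz-like $T$ this is the $\Sigma LU$ formula [18].

Otherwise let $f_0=1$, $f_1=x$, $f_{j+1}=xf_j-f_{j-1}$ and $f=f_n$. The map $e_j\mapsto f_j$ identifies $\mathbb K^n$ with $\mathbb K[x]/(f)$, and $Z_+$ with multiplication by $x$. Let $t$ and $g_i$ be the images of $Te_0$ and $Ge_i$, and put
$$h_i=(He_i)^{\mathsf T}(xI-Z_+)^{-1}e_0=\frac1f\sum_jH_{j,i}\,f_{n-1-j}.$$
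Linear combinations of the $f_j$ are converted to the monomial basis in $\tilde O(n)$ operations [3].

Since $TZ_+^j=Z_+^jT-\sum_{l<j}Z_+^{j-1-l}GH^{\mathsf T}Z_+^l$, the matrix $T$ acts on $\mathbb K[x]_{<n}$ by
$$v\mapsto\Big(tv-\sum_ig_i[h_iv]_+\Big)\operatorname{rem}f.$$
Moreover $gv\operatorname{rem}f=\big(gv-f[(g/f)v]_+\big)\operatorname{rem}x^n$. Multiplication modulo $x^n$ is lower triangular Toeplitz. For strictly proper $h$, the maps $v\mapsto[hv]_+$ and their compositions are upper triangular Toeplitz. Grouping the terms by their left factors $t$, $g_i$ and $f$ gives the result. ∎

From now on $T=\sum_{i=1}^{\kappa-1}L_iU_i=LU$, where $L$ is a block row and $U$ a block column. Then
$$\chi(y)=\det\begin{pmatrix}yI&L\\U&I\end{pmatrix}.$$
The same permutation of rows and columns turns this matrix into a block Toeplitz matrix $M(y)=(\phi_{n+i-j})_{0\le i,j<n}$. Its blocks are $\kappa\times\kappa$ and have degree at most one in $y$. We put $\phi=\sum_{i=1}^{2n-1}\phi_ix^i$ and $r=2\kappa$, which is a constant.

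### 2.2 The Module of Approximants

We use the classical link between block Toeplitz matrices and Padé approximants [12]. Let $\eta$ lie in an extension $\mathbb L$ of $\mathbb K$. The case $\eta=y\in\mathbb K(y)$ is included. Define
$$\pi_\eta:\mathbb L[x]^r\to(\mathbb L[x]/x^{2n})^\kappa,\qquad (u,w)\mapsto w-\phi(x,\eta)u,$$
and $\Lambda_\eta=\ker\pi_\eta$. The columns of $A(x,\eta)$ form a basis of $\Lambda_\eta$, where
$$A=\begin{pmatrix}I&0\\\phi&x^{2n}I\end{pmatrix},\qquad\det A=x^{rn}.$$

For $(u,w)$ of degree less than $n$, the high half of $\pi_\eta(u,w)$ is $-M(\eta)u$, and the low half is $w$ minus a function of $u$. So the restriction of $\pi_\eta$ to $\mathbb L[x]^r_{<n}$ has determinant $\pm\chi(\eta)$. Its kernel has the same dimension as $\ker(\eta I-T)$.

Call $\eta$ *regular* if $\chi(\eta)\ne0$. There is then a unique matrix $W_\eta=x^nI+(\text{lower terms})$ with columns in $\Lambda_\eta$. For $\eta\in\mathbb K$ it costs $\tilde O(n)$ operations by Proposition 2.1. Its determinant is monic of degree $rn$ and divisible by $x^{rn}$, so $W_\eta$ is a basis of $\Lambda_\eta$. We set
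$$\beta_\eta=x^{-n}W_\eta=I+O(x^{-1}),\qquad\det\beta_\eta=1.$$
We omit the index when $\eta=y$. The matrices $W$ and $\beta$ have coefficients in $\mathbb K[y,1/\chi]$, and they specialize to $W_\eta$ and $\beta_\eta$.

The next identity is an algebraic form of Widom's formula for block Toeplitz determinants [24]. Logarithmic derivatives were used to compute truncated resultants in [13].

**Lemma 2.3.** *With $N=\partial_yA$, one has $\chi'/\chi=-\operatorname{res}\operatorname{tr}\big((\partial_xW)W^{-1}N\big)$.*

*Proof.* Let $\Pi$ be the restriction of $\pi_y$ to degree less than $n$, so that $\chi'/\chi=\operatorname{tr}(\Pi^{-1}\partial_y\Pi)$. We have $(\partial_y\Pi)v=-\pi_y(Nv)$. Hence $-\chi'/\chi$ is the trace of $v\mapsto Nv\operatorname{rem}W$, where the remainder is the representative of degree less than $n$ modulo $\Lambda_y$.

For every polynomial vector $w$,
$$(w\operatorname{rem}W)(z)=\operatorname{res}\ \frac{W(x)-W(z)}{x-z}\,W(x)^{-1}w(x).$$
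Indeed, the right side vanishes on $\Lambda_y$. If $\deg w<n$ it equals $w(z)$, because $W^{-1}w/(x-z)=O(x^{-2})$.

An operator $v\mapsto\operatorname{res}\sum_{i<n}z^iK_i(x)v(x)$ on vectors of degree less than $n$ has trace $\operatorname{res}\operatorname{tr}\sum_ix^iK_i(x)$. So the trace is obtained by setting $z=x$, which turns the divided difference into $\partial_xW$. ∎

## 3 Material for Polynomials

### 3.1 Interpolation Bases and Exact Division

**Theorem 3.1** ([6]). *Consider conditions $\Phi_jb\equiv0\bmod(z-\eta_j)^{\sigma_j}$ on $b\in\mathbb K[z]^\nu$, where $\Phi_j$ is a row vector of degree less than $\sigma_j$ and the $\eta_j$ may repeat. A column-reduced basis of the solutions can be computed in $\tilde O\big(\nu^{\omega-1}(\nu+\sum_j\sigma_j)\big)$ operations.*

If the $p_i$ are the columns of this basis, the solutions of degree at most $a$ are the sums $\sum c_ip_i$ with $\deg c_i\le a-\deg p_i$. Choosing the coefficients of the $c_i$ at random gives a *random solution* in $\tilde O(\nu^2a)$ further operations.

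**Lemma 3.2.** *If a monic $P\in\mathbb K(y)[x]$ divides $F\in\mathbb K[x,y]$ in $\mathbb K(y)[x]$, then $F/P\in\mathbb K[x,y]$ and $\deg_y(F/P)\le\deg_yF$.*

*Proof.* Write $P=P_1/\mathrm{lc}_x(P_1)$ with $P_1$ primitive over $\mathbb K[y]$. By Gauss's lemma $F/P_1\in\mathbb K[x,y]$, and $\deg\mathrm{lc}_x(P_1)\le\deg_yP_1$. ∎

### 3.2 Remainders at Many Points

We need an arithmetic counterpart of the multipoint evaluation of Kedlaya and Umans [10]. It serves only as a tool here, and we claim no priority for it. The algebraic bounds in [16] are not sufficient, so we give a full proof.

The proof combines two known devices. One is reshaping by precomputed interpolants [14, 5]. The other is Strassen's deformation from an easy instance [20], also used in [8, 23].

**Lemma 3.3.** *Fix $v$ and let $q\le|\mathbb K|$. A polynomial in $\mathbb K[x_1,\dots,x_v]$ of partial degrees less than $q$ can be evaluated at any $q^v$ points in $\tilde O(q^{v+4})$ operations.*

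*Proof.* Index the points as $p(g)$, where $g$ ranges over a grid $\Xi^v$ with $|\Xi|=q$. Over $\mathcal R=\mathbb K[t]/(t^{vq})$ put $z(g)=g+t(p(g)-g)$. For $0\le l\le v$ define a ring homomorphism on $\mathcal R[x_1,\dots,x_v]$ by
$$E_l(F)=\big(F(z_1(g),\dots,z_l(g),g_{l+1},\dots,g_v)\big)_{g\in\Xi^v}.$$
For the input $F$, the polynomial $F(z(g))$ has degree less than $vq$ in $t$. It therefore suffices to compute $E_v(F)$ and set $t=1$.

Modulo $t$, every $E_l$ is evaluation on the grid. So $E_l$ is bijective on polynomials of partial degrees less than $q$. For $1\le l\le v$ and $e<vq$, let $A_{l,e}$ be the polynomial of this kind with $E_{l-1}(A_{l,e})=(z_l(g)^e)_g$. If $F=\sum_eF_ex_l^e$ with $F_e$ free of $x_l$, then
$$E_l(F)=E_{l-1}\Big(\sum_eF_eA_{l,e}\Big).$$

Suppose $F$ has partial degrees less than $(v-l+1)q$. The new polynomial has partial degrees less than $(v-l+2)q$. It takes $O(q)$ products, each of cost $\tilde O(q^{v+1})$. After $l$ such steps we finish with a grid evaluation. Thus $E_l(F)$ costs $\tilde O(q^{v+2})$ once the $A_{i,e}$ with $i\le l$ are known.

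We compute the $A_{l,e}$ by increasing $l$, one power of $t$ at a time. Each of the $vq$ lifting steps applies $E_{l-1}$ once and interpolates the lowest term of the residual on the grid. There are $O(q)$ polynomials $A_{l,e}$, so the total cost is $\tilde O(q^{v+4})$. ∎

**Proposition 3.4.** *Let $F\in\mathbb K[x,y]$ satisfy $(\deg_xF+1)(\deg_yF+1)\le\sigma$. Let $\eta_j\in\mathbb K$, and let $c_j\in\mathbb K[x]$ be nonconstant with $\sum_j\deg c_j\le\sigma$. If $|\mathbb K|\ge\sigma^2$, all the remainders $F(x,\eta_j)\operatorname{rem}c_j$ can be computed in $O(\sigma^{1+\varepsilon})$ operations.*

*Proof.* We use the reduction of [10]. Fix $k\ge2$, and put $q=\lceil\sigma^{1/k}\rceil$ and $v=k+2$. Writing exponents in base $q$ gives a polynomial $\hat F$ in $v$ variables, of partial degrees less than $q$, such that $F=\hat F(x,x^q,\dots,y,y^q,\dots)$.

Substitute $x^{q^i}\operatorname{rem}c_j$ and $\eta_j^{q^i}$ for these variables. The result is congruent to $F(x,\eta_j)$ modulo $c_j$ and has degree less than $vq\deg c_j$. We obtain it by evaluation and interpolation. Altogether $\hat F$ is evaluated at no more than $vq\sigma=O(q^v)$ points. Lemma 3.3 bounds the cost by $\tilde O(\sigma^{1+6/k})$, and we take $k>6/\varepsilon$. ∎

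## 4 An Evaluation Algorithm Using One Frame

### 4.1 Construction of Frames

A *frame of type $(a,d)$* is a nonsingular matrix $S\in\mathbb K[x,y]^{r\times r}$ of bidegree $(n+a,d)$ whose columns lie in $\Lambda_y$. We attach to it
$$s=A^{-1}S,\qquad B=W^{-1}S,\qquad C=\det s=\det B=x^{-rn}\det S.$$
The matrix $s$ is over $\mathbb K[x,y]$ and has bidegree $(n+a,d+1)$. The matrix $B$ is over $\mathbb K[y,1/\chi][x]$ and has degree at most $a$ in $x$. Hence $C$ is a nonzero polynomial of bidegree $(ra,rd)$. A subscript or accent on $S$ carries over to $s$, $B$ and $C$.

**Proposition 4.1.** *Let $1\le a,d\le n$ with $(a+1)(d+1)>rn$. For every $T$ there is a frame of type $(a,d)$. If $ad=O(n)$, a randomized algorithm finds one in $\tilde O(nd^{\omega-1})$ operations.*

*Proof.* Take distinct regular points $\eta_0,\dots,\eta_{d+1}$. Let $E$ be the space of tuples $(b_0,\dots,b_{d+1})$ of vectors in $\mathbb K[x]^r$ of degree at most $a$ such that $\sum_jW_{\eta_j}b_j=0$. To such a tuple associate
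$$v=\sum_jW_{\eta_j}b_j\prod_{i\ne j}(y-\eta_i).$$
The coefficient of $y^{d+1}$ vanishes, so $v$ has bidegree $(n+a,d)$. Then $\pi_y(v)$ has degree at most $d+1$ in $y$ and vanishes at $d+2$ points. Hence $v\in\Lambda_y$.

Counting equations gives
$$\dim E\ge r(d+2)(a+1)-r(n+a+1)>(r-1)(d+1)(a+1).$$
A tuple is determined by $b_0,\dots,b_d$. So for some $j$ the components $b_j$ span a $\mathbb K$-space of dimension greater than $(r-1)(a+1)$. This space has rank $r$ over $\mathbb K(x)$, since otherwise it would project injectively onto $r-1$ of the coordinates. Thus some $r$ tuples give a matrix that is nonsingular at $y=\eta_j$, and so do $r$ random tuples.

For the cost, the $W_{\eta_j}$ take $\tilde O(nd)$ operations. The space $E$ consists of the solutions of degree at most $a$ of $\sum_jW_{\eta_j}b_j\equiv0\bmod x^{n+a+1}$. Theorem 3.1 applies with $\nu=r(d+2)$. Drawing $r$ solutions and interpolating the vectors $v$ takes $\tilde O(nd)$ more operations. ∎

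### 4.2 Evaluation and Cost Analysis

Let $\eta\in\mathbb K$ be regular with $C(x,\eta)\ne0$. The *local data* of $S$ at $\eta$, to order $\tau$, are
$$C(x,\eta),\qquad s(x,\eta)\operatorname{rem}C(x,\eta),\qquad x^{-n}S(x,\eta)\ \text{ to order }\tau+ra.$$
They consist of $O(a+\tau)$ field elements.

**Lemma 4.2.** *From the local data one can compute $B(x,\eta)$, and $\beta_\eta$ to order $\tau$, in $\tilde O(a+\tau)$ operations.*

*Proof.* Everything is specialized at $\eta$. We claim that $\operatorname{adj}B$ is the only polynomial matrix $Y$ of degree at most $ra$ such that
$$sY\equiv0\bmod C,\qquad\deg(x^{-n}SY-CI)<\deg C.\tag{1}$$
We have $s=(A^{-1}W)B$ with $A^{-1}W$ unimodular. So the first condition says that $BY/C$ is polynomial. Since $x^{-n}S=\beta B$, the second says that $\beta BY/C=I+O(x^{-1})$. Together they are equivalent to $BY/C=I$, which proves the claim.

The conditions (1) involve only the local data. If the quotient of $(s\operatorname{rem}C)Y$ by $C$ is added as an unknown, they form a linear system with $O(1)$ Toeplitz blocks of size $O(a)$. Proposition 2.1 gives $Y$. Then $B=CY^{-1}$ and $\beta=x^{-n}SY/C$. ∎

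**Theorem 4.3.** *Let $S$ be a frame of type $(a,d)$ with $1\le a,d\le n$, and let $\tau=O(a)$. Consider $k$ regular points $\eta$ with $C(x,\eta)\ne0$. At all of them one can compute $B(x,\eta)$, $\beta_\eta$ to order $\tau$, and $\chi'(\eta)/\chi(\eta)$, in a total of $O((nd+ak)^{1+\varepsilon})$ operations.*

*Proof.* Computing $s$ and $C$ takes $\tilde O(nd)$ operations. Univariate multipoint evaluation specializes $C$ and the $O(a)$ leading coefficients of $S$ in $\tilde O(a(k+d))$ operations. Proposition 3.4 gives the remainders of $s$. Lemma 4.2 then yields $B$ and $\beta$ at each point.

For the logarithmic derivative, $W=SB^{-1}$ gives
$$(\partial_xW)W^{-1}=(\partial_xS)S^{-1}-SB^{-1}(\partial_xB)S^{-1}.$$
Put $F_0=\operatorname{tr}(\operatorname{adj}(S)N\partial_xS)$ and $F_1=\operatorname{adj}(S)NS$. Both have bidegree $(O(n),O(d))$ and are computed once. Lemma 2.3 becomes
$$\frac{\chi'}\chi=\operatorname{res}\frac{\operatorname{tr}\big(F_1\operatorname{adj}(B)\,\partial_xB\big)-CF_0}{x^{rn}C^2}.\tag{2}$$

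The factors $C$ and $\operatorname{adj}(B)\partial_xB$ have degree at most $ra$. With $e=ra+1$, the terms of $x^{-rn}F_i$ of degree less than $-e$ therefore do not contribute to (2). So we may replace $x^{-rn}F_i$ by $x^{-e}\bar F_i$, where $\bar F_i=[x^{e-rn}F_i]_+$.

At $y=\eta$ the residue now depends on $\bar F_i(x,\eta)$ only modulo $x^eC(x,\eta)^2$, a polynomial of degree $O(a)$. Proposition 3.4 supplies these remainders, and each residue costs $\tilde O(a)$ more operations. ∎

With $d\approx n^{1/\omega}$ and $k=2n$, this already gives $\chi'/\chi$ for every $T$ in $O(n^{2-1/\omega+\varepsilon})$ operations. We next reduce the number of evaluations of this frame.

## 5 An Algorithm Based on Two Frames

We fix
$$m=\lceil n^{1/(\omega+1)}\rceil,\qquad D=\lceil rn/m\rceil,\qquad\theta=2\omega/(\omega+1).$$
Then $m\le D\le n$, and $nm^{\omega-1}$, $nm$ and $D^2$ are all $O(n^\theta)$.

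*Principle of the algorithm.* Proposition 4.1 computes a frame $S$ of type $(D,m)$, and Theorem 4.3 evaluates it at $O(D)$ points, both within $O(n^{\theta+\varepsilon})$ operations. A frame of type $(m,D)$ also exists, but it may have $\Theta(nD)$ coefficients, which is too many to write down. We construct a frame $S_2$ of comparable type implicitly, as $SQ/C$, and extract its local data at $O(n)$ points.

### 5.1 Finding the Second Frame

Fix distinct regular points $\eta_0,\dots,\eta_{rD}$. A *candidate* is a vector $\sigma=\sum_{i=-3rm}^{m}\sigma_i(y)x^i$, with $\sigma_i\in\mathbb K[y]^r$ of degree at most $D$, such that for every $j$ the coefficients of $x^{-1},\dots,x^{-3rm}$ in $\beta_{\eta_j}^{-1}\sigma(x,\eta_j)$ vanish.

A candidate need not come from an element of $\Lambda_y$. We show that it always comes from such an element divided by a polynomial of small degree.

> **Algorithm 1.** Second frame.
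>
> *Input:* a frame $S$ of type $(D,m)$.
>
> *Output:* a matrix $Q$ over $\mathbb K[x,y]$ of bidegree $(O(D),O(D))$ such that $S_2=SQ/C$ is a frame of type $((r+1)m,O(D))$; the polynomial $C_2$; and $x^{-n}S_2$ to a prescribed order $O(m)$.
>
> 1. Choose the $\eta_j$ at random and compute the $\beta_{\eta_j}$ to order $(3r+1)m$.
> 2. Let $\Sigma$ be a matrix whose $r$ columns are random candidates.
> 3. At each of $O(D)$ new random points $\eta$:
>    - compute $B(x,\eta)$, and $\beta_\eta$ to order $O(m)$;
>    - by Padé approximation, find $X_\eta$ with denominators of degree at most $rm$ that agrees with $\beta_\eta^{-1}\Sigma(x,\eta)$ to order $2rm$;
>    - multiply $X_\eta$ by its monic least common denominator to get $B^\circ_\eta$;
>    - set $Q^\circ_\eta=\operatorname{adj}(B(x,\eta))\,B^\circ_\eta$.
> 4. Recover $Q^\circ\in\mathbb K(y)[x]^{r\times r}$ from the $Q_\eta^\circ$ by rational interpolation. Let $\delta_0(y)$ be its least common denominator. Set $\gamma=\delta_0\,\mathrm{lc}_x(C)$ and $Q=\gamma Q^\circ$.
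> 5. Interpolate $C_2$ from the $\det(\gamma(\eta)B^\circ_\eta)$, and the terms of $x^{-n}S_2$ from the $\gamma(\eta)\beta_\eta B^\circ_\eta$.

**Proposition 5.1.** *For every $T$, Algorithm 1 is a correct Monte Carlo algorithm and uses $O(n^{\theta+\varepsilon})$ operations.*

*Proof.* Let $\tilde S$ be a frame of type $(m,D)$, which exists by Proposition 4.1. It is used only in the analysis.

*Candidates are rational.* Since $\det\beta=1$,
$$\Theta:=\operatorname{adj}(x^{-n}\tilde S)=\operatorname{adj}(\tilde B)\,\beta^{-1}.$$
This is a Laurent polynomial in $x$ of degree at most $(r-1)m$. Its coefficients are polynomials in $y$ of degree at most $(r-1)D$.

Let $\sigma$ be a candidate and let $(r-1)m-3rm\le i\le-1$. By the second expression for $\Theta$, the coefficient of $x^i$ in $\Theta\sigma$ vanishes at the $rD+1$ points $\eta_j$. It has degree at most $rD$, so it is zero.

Put $q=[\Theta\Sigma]_+$, a matrix over $\mathbb K[x,y]$ with $\deg_yq\le rD$. We have shown that $\Theta\Sigma=q+O(x^{(r-1)m-3rm-1})$. Multiplying by $\tilde B/\tilde C$, which has degree at most $m$, gives
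$$\beta^{-1}\Sigma=X+O(x^{-2rm-1}),\qquad X=\tilde Bq/\tilde C.\tag{3}$$
In particular $\deg_xX\le m$. Since $\deg_x\tilde C\le rm$, uniqueness of Padé approximants shows that Step 3 finds $X_\eta=X(x,\eta)$.

*Nonsingularity.* The matrix $q$ depends linearly on $\Sigma$. The columns of $x^{-n}\tilde S$, truncated to order $3rm$, are candidates, and they give $q=\tilde CI$. So $q$ and $X$ are nonsingular for random $\Sigma$.

*Degrees.* Let $P\in\mathbb K(y)[x]$ be the monic least common denominator of $X$. It divides $\tilde C$. Put $B^\circ=PX$ and $Q^\circ=\operatorname{adj}(B)B^\circ$. These are polynomial in $x$, with $\deg_xB^\circ\le(r+1)m$ and $\deg_xQ^\circ\le2rD$. Step 3 computes their specializations.

Let $\delta=\mathrm{lc}_x(\tilde C)$, of degree at most $rD$. By (3),
$$\delta\,WB^\circ=\frac{\tilde Sq}{\tilde C/(\delta P)}.$$
The divisor is monic in $x$. By Lemma 3.2, $\delta WB^\circ$ is over $\mathbb K[x,y]$ and has degree at most $(r+1)D$ in $y$.

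As $\operatorname{adj}(B)=x^{-rn}\operatorname{adj}(S)W$, the matrix $\delta Q^\circ$ is also over $\mathbb K[x,y]$, of degree at most $2rD$ in $y$. Hence $3rD+1$ points suffice in Step 4, and $\delta_0$ divides $\delta$. Finally,
$$S_2=\frac{SQ}C=\gamma\,WB^\circ=\frac{S\,\delta_0Q^\circ}{C/\mathrm{lc}_x(C)}.$$
The expression $\gamma WB^\circ$ shows that $S_2$ is nonsingular, has columns in $\Lambda_y$, and has degree at most $n+(r+1)m$ in $x$. The last expression and Lemma 3.2 show that it is over $\mathbb K[x,y]$, with $\deg_yS_2\le m+2rD$. So $S_2$ is a frame as claimed, and $O(D)$ points suffice in Step 5.

*Cost.* The evaluations in Steps 1 and 3 are covered by Theorem 4.3. Step 2 is an instance of Theorem 3.1 in the variable $y$, with $O(m)$ unknown polynomials and $O(mD)=O(n)$ simple conditions. It costs $\tilde O(nm^{\omega-1})$. The remaining work consists of $O(D)$ univariate operations in degree $O(D)$. ∎

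### 5.2 Local Data of the Second Frame

We need $s_2=sQ/C$ modulo $C_2$. The polynomial $C$ need not be invertible modulo $C_2$, and a common factor may have a much larger multiplicity in $C$ than in $C_2$. Such factors have small total degree in $y$, so we treat them by specializing $x$ first.

**Proposition 5.2.** *From $S$ and the output of Algorithm 1, a Monte Carlo algorithm computes $\beta_\eta$ to order $2m$ at $O(n)$ random points in $O(n^{\theta+\varepsilon})$ operations.*

*Proof.* By Lemma 4.2 it suffices to compute the local data of $S_2$. Specializing $C_2$ and the leading terms of $S_2$ costs $\tilde O(nm)$. It remains to compute $s_2(x,\eta)\operatorname{rem}C_2(x,\eta)$.

*Removing factors in $\mathbb K[x]$.* Write $C=c(x)\bar C$, where $c$ is the gcd of the coefficients of $C$ as a polynomial in $y$. Write $s=s^{(0)}+c\,s^{(1)}$ with $\deg_xs^{(0)}<\deg c\le rD$. Since $c$ divides $sQ=Cs_2$, it divides $s^{(0)}Q$. Thus
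$$F:=\bar Cs_2=\frac{s^{(0)}Q}c+s^{(1)}Q.\tag{4}$$
We compute the first term explicitly, in $\tilde O(D^2)$ operations. We keep the second as a product.

The three matrices $s^{(0)}Q/c$, $s^{(1)}$ and $Q$ have dense size $O(nm+D^2)$. So Proposition 3.4, in either variable, gives remainders of specializations of $F$ in $O(n^{\theta+\varepsilon})$ operations, provided the moduli have total degree $O(nm)$.

*Splitting $C_2$.* Consider the irreducible factors of $C_2$ outside $\mathbb K[y]$ that have larger multiplicity in $\bar C$ than in $C_2$. Let $C_{\rm h}$ be their product, with the multiplicities they have in $C_2$, and let $C_{\rm l}=C_2/C_{\rm h}$. Then $C_{\rm h}$ and $C_{\rm l}$ are coprime in $\mathbb K(y)[x]$. Since $C_{\rm h}$ divides both $C_2$ and $\bar C$, it has bidegree $(O(m),O(m))$ and no nonconstant factor in $\mathbb K[x]$.

Up to a factor in $\mathbb K(y)$,
$$C_{\rm h}=\gcd\Big(C_2,\ \big(\bar C/\gcd(\bar C,C_2)\big)^{\deg_xC_2}\Big).$$
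We evaluate this monic gcd at $O(m)$ random values of $y$, reducing the power modulo $C_2$. Rational interpolation and clearing denominators then give $C_{\rm h}$, in $\tilde O(n)$ operations overall.

*Remainders modulo $C_{\rm l}$.* By construction, $\bar C/\gcd(\bar C,C_{\rm l})$ is coprime to $C_{\rm l}$ in $\mathbb K(y)[x]$. This remains true at a random $\eta$. There we compute $F$ and $\bar C$ modulo $C_{\rm l}^2$ by Proposition 3.4, and then $g=\gcd(\bar C,C_{\rm l})$. This determines $F/g$ and $\bar C/g$ modulo $C_{\rm l}$, and
$$s_2\equiv(F/g)(\bar C/g)^{-1}\bmod C_{\rm l}.$$

*Remainders modulo $C_{\rm h}$.* Assume $C_{\rm h}$ is nonconstant, so that $\deg_yC_{\rm h}\ge1$. Let $\lambda(x)=\mathrm{lc}_y(C_{\rm h})$, and take $e=O(D)$ greater than $\deg_ys_2$. Pseudo-division in $y$ defines a matrix $R$ over $\mathbb K[x,y]$ with
$$R\equiv\lambda^es_2\bmod C_{\rm h},\qquad\deg_yR<\deg_yC_{\rm h},$$
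$$\deg_xR\le\deg_xs_2+e\deg_xC_{\rm h}=O(n).$$

Take $O(n)$ random values $\xi$ of $x$, so that $\lambda(\xi)\ne0$ and $\bar C(\xi,y)\ne0$. Use (4) to compute the remainder of $F(\xi,y)$ by $\bar C(\xi,y)C_{\rm h}(\xi,y)$, a modulus of degree $O(m)$. Divide it exactly by $\bar C(\xi,y)$ and multiply by $\lambda(\xi)^e$. The result is $R(\xi,y)$. Interpolation then gives $R$ in $\tilde O(nm)$ operations.

One more use of Proposition 3.4 gives $R(x,\eta)\operatorname{rem}C_{\rm h}(x,\eta)$ at the $O(n)$ points $\eta$. Since $C_{\rm h}$ has no factor in $\mathbb K[x]$, the polynomial $\lambda$ is invertible modulo $C_{\rm h}(x,\eta)$ for random $\eta$. We divide by $\lambda^e$ and combine the two remainders by Chinese remaindering, in $\tilde O(m)$ operations per point. ∎

### 5.3 The Characteristic and Minimal Polynomials

We compare $\chi$ with the determinant of a randomly modified problem. Random low-rank modifications were used by Villard [21] to separate invariant factors. Ours is chosen so that its effect depends only on the first terms of $\beta$.

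Let $\Gamma$ be a random $2rm\times rm$ Toeplitz matrix. Read its columns as vectors $\gamma_i\in\mathbb K[x]^r_{<2m}$, with coefficients listed component by component. Let $\psi(y)$ be the determinant of the images under $\pi_y$ of the following $rn$ vectors: the monomial basis of $\mathbb K[x]^r_{<n-m}$, and the $x^{n-m}\gamma_i$. It is a polynomial of degree at most $rn$.

At a regular $\eta$ we may replace $x^{n-m}\gamma_i$ by its remainder modulo $W_\eta$, which is
$$x^n\beta_\eta\,\big(h-[h]_+\big),\qquad h=\beta_\eta^{-1}x^{-m}\gamma_i.$$
Only the coefficients of $x^{n-1},\dots,x^{n-m}$ in this remainder affect the determinant. They are obtained from the coefficients of $x^{-1},\dots,x^{-m}$ in $h$ by a unipotent transformation. Let $\Delta_\eta$ be the matrix that sends $\gamma_i$ to the latter coefficients. Then
$$\psi(\eta)/\chi(\eta)=\pm\det(\Delta_\eta\Gamma)=\pm\det\begin{pmatrix}I&\Gamma\\\Delta_\eta&0\end{pmatrix},\tag{5}$$
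with signs independent of $\eta$. The matrix $\Delta_\eta$ consists of $r^2$ Toeplitz blocks and depends only on $\beta_\eta$ to order $2m$.

> **Algorithm 2.** Characteristic polynomial.
>
> 1. Build $M(y)$ and a frame $S$ of type $(D,m)$.
> 2. Run Algorithm 1, and compute $\beta_\eta$ to order $2m$ at $(r+1)n+1$ random points.
> 3. Evaluate (5) at these points and reconstruct $\psi/\chi$ in lowest terms. Let $\chi_1$ be its monic denominator.
> 4. If $\deg\chi_1=n$, return $\chi_1$.
> 5. Use $S$ to evaluate $\chi'/\chi-\chi_1'/\chi_1$ at $2D$ random points, and reconstruct this fraction. It equals $\chi_2'/\chi_2$, where $\chi_2=\chi/\chi_1$.
> 6. Recover $\chi_2$ by Newton's identities and return $\chi_1\chi_2$.

**Theorem 5.3.** *Let $T\in\mathbb K^{n\times n}$ be Toeplitz-like, Hankel-like or Toeplitz+Hankel-like, of constant displacement rank. Assume one of the following:*

1. *$\mathbb K$ has characteristic zero or greater than $n$;*
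2. *$T$ has at most $n^{1/(\omega+1)}$ nontrivial invariant factors.*

*For every $\varepsilon>0$, Algorithm 2 returns $\det(yI-T)$ with probability at least $1-1/n$, using $O(n^{2\omega/(\omega+1)+\varepsilon})$ operations in $\mathbb K$.*

*Proof.* Apply Lemma 6.1 below to one non-eigenvalue and to each eigenvalue of geometric multiplicity at most $m$. It shows that $\psi$ is nonzero and vanishes at none of these eigenvalues.

Step 3 has enough points to determine $\psi/\chi$, so $\chi_2=\gcd(\chi,\psi)$. Every root of $\chi_2$ is therefore an eigenvalue of geometric multiplicity greater than $m$. Under the second assumption there is no such eigenvalue, and Step 4 returns $\chi$.

In general there are at most $n/m\le D$ such eigenvalues. So the strictly proper fraction $\chi_2'/\chi_2$ has a denominator of degree at most $D$, and Step 5 recovers it. Its expansion in $1/y$ gives the power sums of the roots of $\chi_2$, counted with multiplicity. Under the first assumption, these sums and the degree $n-\deg\chi_1$ determine $\chi_2$. It is computed by a power series exponential in $\tilde O(n)$ operations.

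For the cost, Step 1 is covered by Propositions 2.2 and 4.1, and Step 2 by Propositions 5.1 and 5.2. Step 3 costs $\tilde O(nm)$ by Proposition 2.1. Step 5 is covered by Theorem 4.3. Each step takes $O(n^{\theta+\varepsilon})$ operations. All random choices are of the kind described in Section 1, which gives the probability bound. ∎

**Corollary 5.4.** *Over any field, the minimal polynomial of any Toeplitz-like, Hankel-like or Toeplitz+Hankel-like matrix of constant displacement rank can be computed by a Monte Carlo algorithm in $O(n^{2\omega/(\omega+1)+\varepsilon})$ operations.*

*Proof.* For random $\mathbf u,\mathbf v\in\mathbb K^n$, the minimal polynomial is the denominator of $\mathbf u^{\mathsf T}(yI-T)^{-1}\mathbf v$ with probability at least $1-2n/|\Omega|$ [7, 8].

Append to the sum $T=\sum L_iU_i$ two zero terms $L'\cdot0$ and $0\cdot U'$. Here $L'$ is Toeplitz with first column $\mathbf v$, and $U'$ is Toeplitz with last row $\mathbf u^{\mathsf T}$. The lower right part of the inverse of $\left(\begin{smallmatrix}yI&L\\U&I\end{smallmatrix}\right)$ is $I+U(yI-T)^{-1}L$. Hence our fraction is an entry of the block $(n-1,0)$ of $M^{-1}$.

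Column $\kappa+l$ of $W$ is a pair $(u,w)$ with $\deg u<n$ and $Mu=(e_l,0,\dots,0)^{\mathsf T}$. So that block of $M^{-1}$ is the upper right block of the coefficient of $x^{-1}$ in $\beta$. Propositions 4.1, 5.1 and 5.2 hold in every characteristic and give its values at $2n$ points. Rational interpolation finishes the computation. ∎

## 6 Special Matrices for Multiplicities

We first prove the nonvanishing property used in Theorem 5.3. We then check that the second assumption of that theorem holds generically.

### 6.1 A Random Toeplitz Modification

The last step of the proof is the Cauchy–Binet argument used for Toeplitz preconditioners by Kaltofen and Saunders [7].

**Lemma 6.1.** *Let $\lambda\in\overline{\mathbb K}$ satisfy $\dim\ker(\lambda I-T)\le m$. Then $\psi(\lambda)=0$ with probability at most $rm/|\Omega|$.*

*Proof.* Take a column-reduced basis of $\Lambda_\lambda$, with column degrees $n+k_i$. Its determinant has degree $rn$, so $\sum k_i=0$. The elements of $\Lambda_\lambda$ of degree less than $n$ form a space of dimension $\sum\max(0,-k_i)$. By Section 2.2 this dimension is at most $m$. Hence $|k_i|\le m$ for all $i$.

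It follows that $\Lambda_\lambda$ contains no nonzero vector of degree less than $n-m$, and that every vector is congruent modulo $\Lambda_\lambda$ to one of degree less than $n+m$. So the quotient
$$\overline{\mathbb K}[x]^r\big/\big(\Lambda_\lambda+\overline{\mathbb K}[x]^r_{<n-m}\big)$$
has dimension $rm$, and $x^{n-m}\overline{\mathbb K}[x]^r_{<2m}$ maps onto it. Let $\Delta$ be a matrix of this surjection. Then $\psi(\lambda)$ equals $\det(\Delta\Gamma)$ times a nonzero constant independent of $\Gamma$.

By Cauchy–Binet, $\det(\Delta\Gamma)$ is a nontrivial linear combination of the maximal minors of $\Gamma$. Reverse the columns of $\Gamma$, so that its entries are indeterminates $t_{i+j}$. Use the lexicographic order with $t_0<t_1<\cdots$. The minor on rows $i_0<i_1<\cdots$ has leading monomial $\prod_lt_{i_l+l}$, which determines these rows. So the minors are linearly independent. Hence $\det(\Delta\Gamma)$ is a nonzero polynomial of degree $rm$ in the $t_i$, and the Schwartz–Zippel lemma applies. ∎

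### 6.2 A Toeplitz Point and a Hankel Point

If $\det(e_0\mid Te_0\mid\cdots\mid T^{n-1}e_0)\ne0$, then $T$ has a single nontrivial invariant factor. This determinant is a polynomial in the data that define $T$.

It is nonzero at the Toeplitz matrix $Z$. It is also nonzero at the Hankel matrix $(I+Z)J$, which is the Hankel point of [9] for block size one. Indeed, in the ordered basis $e_0,e_{n-1},e_1,e_{n-2},\dots$ that matrix is tridiagonal with ones on its subdiagonal.

The Toeplitz, Hankel and Toeplitz+Hankel families, and their extensions to larger displacement rank, each contain one of these two matrices. Theorem 5.3 therefore covers their generic members in every characteristic.
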